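# NEARLY ROOT-n ESTIMATION OF THE LOSS OF C_p-ESTIMATORS WITH MANY INTERVALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ have a $N(\xi,\sigma^2I)$ distribution in $R^n$. The $C_p$-estimator with $m$ intervals retains the coordinates of $X$ in a union of at most $m$ index intervals, chosen to minimize estimated loss, and sets the others to zero. The $C_p$ criterion can understate the normalized quadratic loss of this estimator by order $\sigma^2(m/n)^{1/2}$. We show that the loss can nevertheless be estimated to within $O(\sigma^2n^{-1/2}\log^3n)$, simultaneously for all $m$ and uniformly over $\xi\in R^n$, provided that $\sigma^2$ is known or estimated at the root-$n$ rate. This gives a choice of $m$ whose realized loss is nearly the best. It also gives confidence balls, centered at the $C_p$-estimators, whose normalized squared radii exceed the realized losses by nearly the same small amount. A logarithmic factor is unavoidable: if $m\to\infty$ and $m\le n/\log^4n$, the excess cannot be uniformly of smaller order than $\sigma^2n^{-1/2}(\log m)^{1/4}$.

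*Key words and phrases:* Variable-selection, loss estimation, search degrees of freedom, geometrical loss, reflected random walk, extrapolation.

## 1. Introduction

Suppose that a signal $\xi\in R^n$ is observed as $X\sim N(\xi,\sigma^2I)$, and that an estimator $\hat\xi$ incurs the loss $n^{-1}|\hat\xi-\xi|^2$. Beran (1996) studied estimators that keep the coordinates of $X$ in a union of $m$ intervals, the union being selected by the $C_p$ criterion of Mallows (1973). He assumed that $m$ is fixed and that the limiting loss has a unique minimizer. The minimized criterion then estimates the loss of the selected estimator with an asymptotically normal error of order $n^{-1/2}$. Confidence balls follow.

The number $m$ links this regular problem to a very irregular one. For $m\ge n/2$ every subset is a candidate, and the estimator is hard thresholding. For intermediate $m$, a small change in one observation can move a long stretch of coordinates into or out of the model. The entropy bounds of Beran and Dümbgen (1998) limit the error of the $C_p$ criterion to order $(m/n)^{1/2}$ for signals of bounded mean square. Proposition 2.1 below shows that this order is attained.

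Is the factor $m^{1/2}$ a price of searching over $m$ intervals, or only a defect of $C_p$ as an estimate of loss? We show that, up to logarithms, it is a defect of the estimate. If $\sigma^2$ is known or estimated at the root-$n$ rate, a corrected estimate has error $O(n^{-1/2}\log^3n)$ for all $m$ at once. No sparsity, smoothness, boundedness or uniqueness condition is placed on $\xi$. The search does have a price. When $m\to\infty$ and $m\le n/\log^4n$, no estimate has error uniformly of smaller order than $n^{-1/2}(\log m)^{1/4}$.

The unbiased risk estimate of Stein (1981), whose accuracy was analyzed by Bellec and Zhang (2021), requires weak differentiability and does not apply here. Tibshirani (2015), Mikkelsen and Hansen (2018) and Tibshirani and Rosset (2019) described the degrees of freedom that discontinuities add. These depend on the unknown mean. They are usually estimated by adding noise to the data, as in Breiman (1992), Ye (1998), Oliveira *et al.* (2024) and Liu *et al.* (2024).

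The closest rate results known to us are polynomially slower than $n^{-1/2}$. Tian (2020) estimated the expected prediction error after model search with error $n^{-1/4}$, under conditions on the size and accuracy of the selected models. Gupta *et al.* (2024) removed the optimism of a data-driven linear optimization with error $n^{-1/3}$ or $n^{-1/4}$, up to logarithms, when the problem decouples after a few variables or constraints are removed. Those papers allow other selection rules than ours. Our selection problem does not decouple in this way, and its range of dependence can be of order $n$.

The construction borrows several ideas. A kernel estimate of the jump term was proposed for hard thresholding by Deledalle *et al.* (2013). Adding noise and extrapolating back to zero is the method of Cook and Stefanski (1994). The relation between constrained and penalized selection of intervals appears in Csűrös (2004). The main new step shows that the quantity being extrapolated is polynomially bounded at *complex* noise levels, in a region that does not depend on $n$, $m$ or $\xi$. It uses the fact that clipping a random variable does not increase $L^2$ distances between distribution functions. A similar fact underlies Rowland *et al.* (2018).

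We do not determine the exact power of the logarithm. Our constants are not computed, and the rate improves on $(m/n)^{1/2}$ only when $m$ exceeds $\log^6n$ in order. The results concern the full class of unions of $m$ intervals, whereas Beran also allowed subclasses.

Section 2 defines the corrected estimate and states its accuracy. Section 3 treats confidence sets and the lower bound. Proofs are in Section 4.

## 2. Estimating the loss of C_p-estimators

### 2.1 *The C_p estimate of loss*

For $A\subset[n]=\{1,\dots,n\}$ and $z\in R^n$, write $z(A)=\sum_{i\in A}z_i$, and let $z_A$ be the subvector indexed by $A$. A *run* of $A$ is a maximal interval in $A$, and $N(A)$ is the number of runs. The candidate estimator $\hat\xi(A)$ has coordinates $X_i1\{i\in A\}$. Given an estimator $\hat\sigma^2$ of $\sigma^2$, the loss and the $C_p$ estimate of loss are

$$L(A)=n^{-1}|\hat\xi(A)-\xi|^2,\qquad \hat L(A)=n^{-1}\{|X_{A^c}|^2+\hat\sigma^2(2|A|-n)\}.$$

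For $m\ge1$, let $\hat A_m$ minimize $\hat L(A)$ subject to $N(A)\le m$. Equivalently, $\hat A_m$ maximizes $\sum_{i\in A}(X_i^2-2\hat\sigma^2)$ under this constraint. The $C_p$-estimator is $\hat\xi_m=\hat\xi(\hat A_m)$. Put $L_m=L(\hat A_m)$ and $\hat L_m=\hat L(\hat A_m)$.

Let $e=X-\xi$ and $U_i=X_ie_i-\sigma^2$. Expanding $\xi_i^2=(X_i-e_i)^2$ gives

$$n\{L(A)-\hat L(A)\}=(|e|^2-n\sigma^2)-2U(A^c)+(\sigma^2-\hat\sigma^2)(2|A|-n).\tag{2.1}$$

The difficulty is the middle term. If $p_i$ is the density of $X_i$, then $\{x(x-\xi_i)-\sigma^2\}p_i(x)=-\sigma^2\{xp_i(x)\}'$. Hence, for $\theta\ge0$,

$$E[U_i1\{|X_i|\le\theta\}]=-\sigma^2\theta\{p_i(\theta)+p_i(-\theta)\}.\tag{2.2}$$

PROPOSITION 2.1. *Suppose that $\hat\sigma=\sigma$ and that $\xi_i=\sigma$ for every $i$. There is an absolute constant $c>0$ such that $E(L_m-\hat L_m)\ge c\sigma^2(m/n)^{1/2}$ for $1\le m\le n$.*

### 2.2 *A corrected estimate*

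The correction estimates the sum of the terms (2.2) at the thresholds that selection imposes on the individual coordinates. Let $n\ge2$ and $k=\lceil\kappa\log n\rceil$, where $\kappa$ is a large constant. We first work in units in which $\hat\sigma$ is close to one.

*Thresholds.* Fix $J\ge0$, and let $\pi(u)=\min\{\max(u,0),J\}$. For $z\in R^n$, put $a_0=b_{n+1}=0$ and

$$a_i=\pi(a_{i-1}+z_i),\qquad b_i=\pi(b_{i+1}+z_i),\qquad h_i(z)=J-a_{i-1}-b_{i+1}.\tag{2.3}$$

The number $h_i(z)$ lies in $[-J,J]$ and does not depend on $z_i$. By Lemma 4.1, it is the level that $z_i$ must exceed for $i$ to belong to the maximizer of

$$\Gamma_J(A;z)=z(A)-JN(A).$$

For the score $z_i=x_i^2-2$, the corresponding threshold for $|x_i|$ is $\theta(h_i)$, where $\theta(h)=(2+h)_+^{1/2}$.

*Kernel.* Let $K$ vanish outside $[-1,1]$, and define

$$K(\cos\phi)=\frac2\pi\sum_{j=1}^k\sin(j\pi/2)\sin(j\phi),\qquad0\le\phi\le\pi.$$

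Then $|K|\le k$, and $\int KQ=Q(0)$ for every polynomial $Q$ of degree less than $k$. To see this, test against the basis $Q(\cos\phi)=\sin(j\phi)/\sin\phi$. Put

$$\psi(x,h)=\theta(h)\{K(x-\theta(h))+K(x+\theta(h))\}.$$

*Noise and extrapolation.* The direct estimate $\sum_i\psi(x_i,h_i)$ can be highly variable, since a long stretch of coordinates can be near their thresholds together. We smooth it by adding noise. Let the $\varepsilon_i$ be Bernoulli$(s)$ and the $W_i$ uniform on $[-1,1]$, all independent of each other and of the data. For $x\in R^n$, define

$$w_i=3(1+|x_i|),\qquad \eta_i=\varepsilon_iw_iW_i,\qquad z_i^s=x_i^2-2+\eta_i,$$

$$t_J(x,s)=E_\eta\sum_{i=1}^n\psi(x_i,h_i(z^s)).\tag{2.4}$$

With $\omega_j=(2j-1)\pi/(4k)$, let

$$s_j=\tfrac12\sin^2\omega_j,\qquad c_j=(-1)^{j-1}k^{-1}\cot\omega_j,\qquad T_J(x)=\sum_{j=1}^kc_j\,t_J(x,s_j).$$

The $s_j$ are the Chebyshev points of $[0,1/2]$, and the $c_j$ are their Lagrange weights at zero. Thus $\sum c_jQ(s_j)=Q(0)$ for polynomials of degree less than $k$. Since $|c_j|\le2/(2j-1)$ and $s_j\ge(2j-1)^2/(8k^2)$,

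$$\sum_j|c_j|\le\sum_j|c_j|s_j^{-1/2}\le Ck.\tag{2.5}$$

*The estimate.* Let $g_m=n(\hat L_m-\hat L_{m+1})$ be the gain in the criterion from one more interval. Round $\hat\sigma^2$ up to an integer power $v$ of $1+n^{-3}$. Round $g_m/v$ down to a multiple $J_m$ of $n^{-3}$. Define

$$\tilde L_m=\hat L_m+2n^{-1}\hat\sigma^2\,T_{J_m}(X/v^{1/2}).\tag{2.6}$$

THEOREM 2.1. *There is an absolute constant $\kappa_0$ with the following property. For $\kappa\ge\kappa_0$ there is $C=C(\kappa)$ such that, for every $n\ge2$, $\xi\in R^n$ and $\sigma>0$, with probability at least $1-n^{-1}$,*

$$\max_{1\le m\le n}|\tilde L_m-L_m|\le C\{\sigma^2n^{-1/2}\log^3n+|\hat\sigma^2-\sigma^2|\}\tag{2.7}$$

*whenever $\sigma^2/2\le\hat\sigma^2\le2\sigma^2$. The estimator $\hat\sigma^2$ may depend on $X$ in any way.*

The criterion $\hat L_m$ is nonincreasing in $m$, so it cannot be used to choose $m$. The corrected criterion can, as follows at once from (2.7).

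COROLLARY 2.1. *Let $\hat m$ minimize $\tilde L_m$ over $1\le m\le n$. Whenever (2.7) holds, $L_{\hat m}-\min_mL_m$ is at most twice its right side.*

One draw of the sum in (2.4) takes $O(n)$ kernel evaluations and is bounded by $Ckn^{3/2}$. By Hoeffding's inequality, averaging $n^2$ draws at each $s_j$ preserves the rate in (2.7).

## 3. Confidence sets for ξ

### 3.1 *Confidence balls*

Fix $\kappa\ge\kappa_0$. Let $\Theta_n$ be a set of parameters $(\xi,\sigma^2)$, and assume the following.

B. The quantity $n^{1/2}(\hat\sigma^2/\sigma^2-1)$ is bounded in probability, uniformly over $\Theta_n$.

This holds with no restriction on $\xi$ if $\sigma^2$ is known, or if $\hat\sigma^2$ is a chi-squared estimator with at least a fixed multiple of $n$ degrees of freedom. It holds for the first-difference estimator of Rice (1984) if $\sum(\xi_i-\xi_{i-1})^2=O(\sigma^2n^{1/2})$ uniformly over $\Theta_n$.

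Let $\delta_n=\lambda_nn^{-1/2}\log^3n$, where $\lambda_n\to\infty$ arbitrarily slowly. Define

$$C_{n,m}=\{t\in R^n:|t-\hat\xi_m|\le\hat d_m\},\qquad \hat d_m^2=n[\tilde L_m+\hat\sigma^2\delta_n]_+.$$

Following Beran (1996), we measure a set $S$ by its geometrical loss $GL(S)=n^{-1/2}\sup_{t\in S}|t-\xi|$. A ball that is centered at $\hat\xi_m$ and contains $\xi$ has geometrical loss at least $2L_m^{1/2}$.

THEOREM 3.1. *Suppose that Assumption* B *holds. With probability tending to one uniformly over $\Theta_n$,*

$$L_m\le n^{-1}\hat d_m^2\le L_m+3\sigma^2\delta_n\qquad\text{for all }1\le m\le n.\tag{3.1}$$

*On this event every $C_{n,m}$ contains $\xi$, and $GL(C_{n,m})\le L_m^{1/2}+(L_m+3\sigma^2\delta_n)^{1/2}$.*

These balls are conservative, in that their coverage tends to one rather than to a prescribed level. They remain valid under any data-based choice of $m$.

### 3.2 *A lower bound*

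Li (1989) showed that the normalized squared radius of a confidence ball valid on all of $R^n$ cannot be of smaller order than $n^{-1/2}$. Selection among many intervals forces a larger excess over the loss.

THEOREM 3.2. *Let $\hat\sigma=\sigma=1$, and suppose that $m=m_n\to\infty$ with $m\le n/\log^4n$. For each $\alpha\in(0,1)$ there is $c>0$ with the following property. If $\hat d$ is any radius, possibly randomized, such that $P_\xi(|\hat\xi_m-\xi|\le\hat d)\ge\alpha$ whenever $|\xi|^2\le n$, then*

$$\liminf_{n\to\infty}\ \sup_{|\xi|^2\le n}P_\xi\{n^{-1}\hat d^2\ge L_m+cn^{-1/2}(\log m)^{1/4}\}\ge\alpha/2.$$

*Consequently, for some $c'>0$ and all large $n$, no statistic is within $c'n^{-1/2}(\log m)^{1/4}$ of $L_m$ with probability at least $3/4$ at every $\xi$ with $|\xi|^2\le n$.*

A fourth root of a logarithm also occurs in the estimation of a normal mixture density (cf. Kim (2014)). Our proof embeds a problem of that kind in the selection of intervals.

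## 4. Proofs

Below, $C$ and $c$ denote positive absolute constants. A quantity is *negligible* if it is at most $Cn^C\rho^k$ for an absolute constant $\rho<1$. Powers of $k$ can be absorbed into such a bound. Only finitely many negligible bounds occur, and $\kappa_0$ is chosen to make each of them at most $1/n$.

LEMMA 4.1. *Let $z\in R^n$ and $J\ge0$.*

(a) *The sequence $\Phi_j=\max\{z(A):N(A)\le j\}$ is concave. Any set that attains $\Phi_m$ maximizes $\Gamma_g(\cdot\,;z)$ for $g=\Phi_{m+1}-\Phi_m$.*

(b) *$\max_{A\ni i}\Gamma_J(A;z)-\max_{A\not\ni i}\Gamma_J(A;z)=z_i-h_i(z)$.*

(c) *Let $A$ maximize $\Gamma_J(\cdot\,;z)$, and let $B$ be an interval. Every run $I$ of $B\setminus A$ has $z(I)\le J$. If $I$ contains neither endpoint of $B$, then $z(I)\le-J$.*

PROOF. (a) Let $A$ and $A'$ attain $\Phi_{j+1}$ and $\Phi_{j-1}$. We must show that $\Phi_{j+1}+\Phi_{j-1}\le2\Phi_j$, which is clear unless $N(A)=j+1$. In that case, regard both sets as 0–1 sequences on $\{0,\dots,n+1\}$ that vanish at the ends. Count the switches of each sequence up to position $i$. The difference of the counts moves from 0 to at least 4 in steps of size at most one, so it equals 2 at some $i$. By parity, the sequences agree at $i$. Exchanging their parts to the right of $i$ gives sets with $N(A)-1$ and $N(A')+1$ runs and the same total score. This proves concavity. It follows that $\Phi_j-gj\le\Phi_m-gm$ for all $j$, which gives the second assertion.

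(b) Let $V_i$ and $V_i^*$ be the maxima over $A\subset[i]$ of $\Gamma_J(A;z)$ and of $\Gamma_J(A;z)-J1\{i\notin A\}$, with $V_0=0$ and $V_0^*=-J$. Then

$$V_i=\max(V_{i-1}^*+z_i,\ V_{i-1}),\qquad V_i^*=\max(V_{i-1}^*+z_i,\ V_{i-1}-J).$$

By induction, $V_i^*-V_i+J=a_i$. Let $\bar V_i,\bar V_i^*$ be the same quantities computed from the right, so that $\bar V_i^*-\bar V_i+J=b_i$. The two maxima in (b) are $V_{i-1}^*+z_i+\bar V_{i+1}^*+J$ and $V_{i-1}+\bar V_{i+1}$. Subtract.

(c) Adding $I$ to $A$ raises $N(A)$ by at most one. It lowers $N(A)$ by one if both neighbors of $I$ belong to $A$. ∎

In Lemmas 4.2–4.6, we fix $\xi\in R^n$, $\sigma\in[1/2,2]$ and $J\in[0,2n]$. The variables $w_i,\eta_i,z_i^s$ are formed from $x=X$. Put $y_i=X_i^2-2$ and $A_J=\{i:y_i>h_i(y)\}$.

The $z_i^s$ are independent and have continuous distributions. By Lemma 4.1(b), $\{i:z_i^s>h_i(z^s)\}$ is almost surely the unique maximizer of $\Gamma_J(\cdot\,;z^s)$. Note also that

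$$z_i^s\ge X_i^2-5-3|X_i|\ge X_i^2/2-10.\tag{4.1}$$

The first of these lemmas bounds the bias.

LEMMA 4.2. *$|\sigma^2ET_J(X)+EU(A_J^c)|\le Ck$.*

PROOF. Put

$$q_i(h)=\theta(h)\{p_i(\theta(h))+p_i(-\theta(h))\},\qquad \tau(s)=\sum_iEq_i(h_i(z^s)).$$

Since $h_i(z^s)$ is independent of $X_i$, (2.2) gives $-EU(A_J^c)=\sigma^2\tau(0)$. We have $\sup|p_i^{(k)}|\le2^{k+1}(k!)^{1/2}$. By Taylor's theorem and the reproducing property of $K$,

$$\sup_u|EK(X_i-u)-p_i(u)|\le Ck2^k(k!)^{-1/2}.$$

As $\theta(h_i)\le Cn^{1/2}$, the difference $Et_J(X,s)-\tau(s)$ is negligible.

On $[-2n-1,2n+1]$ we have $|q_i(h)-q_i(h')|\le Cn^{1/2}|h-h'|^{1/2}$. Mollifying $q_i$ at scale $n^{-3}$ gives a function $\tilde q_i$ that is within $C/n$ of $q_i$ on $[-2n,2n]$. There $\tilde q_i$ and its first two derivatives are bounded by $Cn^7$. Put $G(s)=\sum_iE\tilde q_i(h_i(z^s))$, so that $|G-\tau|\le C$ on $[0,1]$. By (2.5), it remains to show that $\sum c_jG(s_j)-G(0)$ is negligible.

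The law of $z_i^s$ is $P_i^s=(1-s)P_i^0+sP_i^1$. This formula defines a complex measure of total mass one for every complex $s$. Let $\chi_i^s$ be its Fourier transform. The noncentral chi-squared formula gives

$$|\chi_i^0(\omega)|=(1+4\sigma^4\omega^2)^{-1/4}\exp\Big\{-\frac{2\sigma^2\omega^2\xi_i^2}{1+4\sigma^4\omega^2}\Big\}.$$

Considering $|\omega|\le1$ and $|\omega|>1$ separately, we find $1-|\chi_i^0(\omega)|\ge c\min\{1,\omega^2(1+\xi_i^2)\}$. On the other hand,

$$|\chi_i^1(\omega)-\chi_i^0(\omega)|\le E\Big|1-\frac{\sin\omega w_i}{\omega w_i}\Big|\le C\min\{1,\omega^2(1+\xi_i^2)\}.$$

For real $t\in[0,1/2]$ we have $|\chi_i^t|\le1-(1-|\chi_i^0|)/2$. Hence there is an absolute $s_*\in(0,1/2)$ such that

$$|\chi_i^s(\omega)|\le1\quad\text{for all }i,\omega,\text{ and all complex }s\text{ within }s_*\text{ of }[0,1/2].\tag{4.2}$$

Fix such an $s$. Let $\mu_0^s$ be the unit mass at zero, and let $\mu_i^s$ be the image under $\pi$ of $\mu_{i-1}^s*P_i^s$. For $s\in[0,1]$ this is the law of $a_i$. The function $H_i^s(u)=\mu_i^s((-\infty,u])$ equals 0 for $u<0$ and 1 for $u\ge J$. On $[0,J)$ it equals $P_i^s*H_{i-1}^s$. Therefore $\Delta_i=H_i^s-H_i^0$ satisfies

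$$\Delta_i=1_{[0,J)}\{P_i^s*\Delta_{i-1}+(P_i^s-P_i^0)*H_{i-1}^0\}.$$

By (4.2) and Plancherel's theorem, convolution with $P_i^s$ does not increase the $L^2$ norm. The second term in braces is bounded by 2. Thus $\|\Delta_i\|_2\le2iJ^{1/2}$, and $\int_0^J|H_i^s|\le Cn^2$. The same bounds hold for the measures $\bar\mu_i^s$ of the backward recursion.

The polynomial $G$ is given for complex $s$ by

$$G(s)=\sum_i\iint\tilde q_i(J-a-b)\,\mu_{i-1}^s(da)\,\bar\mu_{i+1}^s(db).$$

Apply the identity $\int f\,d\mu_i^s=f(J)-\int_0^Jf'H_i^s$, and its backward analog, in the two variables. This gives $|G(s)|\le Cn^{12}$ throughout the region in (4.2).

By Bernstein's theorem (Trefethen (2013), Theorem 8.2), a function that is analytic and bounded by $M$ in this fixed region is within $CM\rho^k$, on $[0,1/2]$, of a polynomial of degree less than $k$. The weights $c_j$ are exact for that polynomial, and (2.5) completes the proof. ∎

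The next two lemmas control the dependence among the thresholds. Fix $s\in[0,1/2]$ and write $z=z^s$. Call a nonempty interval $I$ a *drop* if $z(I)\le-J$.

LEMMA 4.3. *There is a nonrandom partition of $[n]$ into consecutive intervals $B_1,\dots,B_M$, called blocks, such that for every $r$:*

(a) *$J\le10|B_r|$;*

(b) *$B_r$ contains more than $10k$ disjoint drops with probability at most $2^{-k}$;*

(c) *outside an event of probability $2^{1-k}$, $h_i(z)=h_i^{\rm loc}$ for all $i\in B_r$. Here $h_i^{\rm loc}$ is computed from (2.3) using only the coordinates in $B_{r-1}\cup B_r\cup B_{r+1}$, with $B_0=B_{M+1}=\emptyset$.*

PROOF. Working from the left, repeatedly cut off the shortest interval that contains a drop with probability at least $1/2$. Call these intervals cells. A remainder may be left at the right end. If there are fewer than $2k$ cells, take $M=1$. Otherwise, group the cells into blocks of between $k$ and $2k-1$ cells, and attach the remainder to the last block.

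By (4.1), an interval that can contain a drop has length at least $J/10$. Together with $J\le2n$, this gives (a).

A cell without its last point contains a drop with probability less than $1/2$, and so does the remainder. Scan such an interval from the left, restarting whenever a drop is completed. By independence, the maximal number $D$ of disjoint drops in it satisfies $P(D\ge j)\le2^{-j}$. Hence $E(3/2)^D\le2$.

A block involves at most $2k$ such independent counts. Their sum exceeds $8k$ with probability at most $2^{2k}(2/3)^{8k}\le2^{-k}$. Any other drop contains the last point of a cell, and at most $2k$ disjoint drops can do so. This proves (b).

The forward recursion is monotone in its starting value. A trajectory in $[0,J]$ must visit zero during a drop, since otherwise it would fall by at least $J$ and remain positive. When the highest trajectory visits zero, all trajectories coincide. Thus the recursion forgets its starting value at a drop, and so does the backward recursion. If $M\ge2$, each block contains a drop with probability at least $1-2^{-k}$. This proves (c). ∎

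LEMMA 4.4. *Let $\Lambda\ge1$. Let $R_1,\dots,R_M$ be random variables, and let $R_r'$ be a function of the $X_i$ with $i\in B_{r-1}\cup B_r\cup B_{r+1}$. Suppose that $E|R_r-R_r'|$ and $E(|R_r|-\Lambda|B_r|^{1/2})_+$ are negligible. Then, outside an event of negligible probability,*

$$\Big|\sum_r(R_r-ER_r)\Big|\le C\Lambda(nk)^{1/2}.$$

PROOF. Truncate $R_r'$ at $\pm\Lambda|B_r|^{1/2}$ to obtain $R_r''$. Then $E\sum|R_r-R_r''|$ is negligible. Within each residue class of $r$ modulo 3, the $R_r''$ are independent. Apply Hoeffding's inequality to each class, using $\sum|B_r|=n$, and Markov's inequality to $\sum|R_r-R_r''|$. ∎

LEMMA 4.5. *Outside an event of negligible probability, $|T_J(X)-ET_J(X)|\le Ck^3n^{1/2}$.*

PROOF. Fix $s=s_j$, and write $h_i=h_i(z^s)$ and $A=\{i:z_i^s>h_i\}$. For a block $B=B_r$, put

$$R_r=E\Big[\sum_{i\in B}\psi(X_i,h_i)\ \Big|\ X\Big].$$

Define $R_r'$ in the same way from $h_i^{\rm loc}$. Since $|\psi|\le Ckn^{1/2}$, Lemma 4.3(c) shows that $E|R_r-R_r'|$ is negligible.

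We bound $R_r$ by comparing the kernel with the optimism created by the added noise. Given $X$, the variable $\eta_i$ is independent of $h_i$. Therefore

$$E[\eta_i1\{i\in A\}\mid X,h_i]=\frac{s\{w_i^2-(h_i-y_i)^2\}_+}{4w_i}.\tag{4.3}$$

If $\psi(X_i,h_i)\ne0$, then $\theta=\theta(h_i)$ is positive and within 1 of $|X_i|$. In that case

$$|h_i-y_i|=|\theta^2-X_i^2|\le2w_i/3,\qquad|\psi(X_i,h_i)|\le2kw_i/3.$$

So $|\psi(X_i,h_i)|$ is always at most $5k/s$ times (4.3). Since $E(\eta_i\mid X)=0$,

$$|R_r|\le5ks^{-1}E\big[\,|\eta(B\setminus A)|\ \big|\ X\big].\tag{4.4}$$

Let $F$ be the union of all intervals $I\subset B$ with $|X_I|^2\le20|I|$, together with all initial and final segments $I$ of $B$ with $|X_I|^2\le20|I|+2J$. The set $F$ depends only on $X$. By Lemma 4.1(c) and (4.1), it contains $B\setminus A$.

A finite union of intervals has a subcover that covers each point at most twice. Hence $|X_F|^2\le80|B|+4J$. By Lemma 4.3(a), $\sum_{i\in F}w_i^2\le C|B|$.

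Let $\mathcal E$ be the event that $B$ contains more than $10k$ disjoint drops. Outside $\mathcal E$, the set $B\setminus A$ has at most $10k+2$ runs, by Lemma 4.1(c). We use the following standard bound. For independent random signs $\iota_i$, fixed numbers $u_i$, and a class of sets of Vapnik–Chervonenkis dimension at most $d$,

$$E\max_S\Big|\sum_{i\in S}\iota_iu_i\Big|\le Cd^{1/2}|u|$$

(van der Vaart and Wellner (1996), Corollary 2.2.8 and Theorem 2.6.4). Sets with at most $10k+2$ runs have dimension at most $20k+4$.

Apply the bound given $X$ and the $|\eta_i|$, with $u_i=|\eta_i|1\{i\in F\}$. Since $E(|u|^2\mid X)\le Cs|B|$, and $|\eta(B\setminus A)|\le Cn$ always,

$$E\big[\,|\eta(B\setminus A)|\ \big|\ X\big]\le C(ks|B|)^{1/2}+CnP(\mathcal E\mid X).$$

Combine this with (4.4), Lemma 4.3(b) and $s^{-1}\le8k^2$. Lemma 4.4 then applies with $\Lambda=Ck^{3/2}s^{-1/2}$. Outside an event of negligible probability,

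$$|t_J(X,s_j)-Et_J(X,s_j)|\le Ck^2s_j^{-1/2}n^{1/2}\qquad\text{for all }j.$$

Now use (2.5). ∎

Call $A$ *admissible* if it maximizes $\Gamma_{J'}(\cdot\,;y')$ for some $J'\in[J,J+n^{-3}]$ and some $y'=y+u(1,\dots,1)$ with $0\le u\le2n^{-3}$. In particular, $A_J$ is almost surely admissible.

LEMMA 4.6. *Outside an event of negligible probability, every admissible $A$ satisfies $|U(A^c)-EU(A_J^c)|\le Ck^{5/2}n^{1/2}$.*

PROOF. Use the blocks for $s=0$. For an interval $I$, we have $U(I)=\xi_I'e_I+(|e_I|^2-\sigma^2|I|)$. Normal and chi-squared tail bounds show that, outside an event of negligible probability,

$$|\xi_I'e_I|\le Ck^{1/2}|\xi_I|,\qquad\big||e_I|^2-\sigma^2|I|\big|\le C\{(k|I|)^{1/2}+k\}$$

for all $I$. Since $|\xi_I|\le|X_I|+|e_I|$, it follows that

$$|U(I)|\le Ck^{1/2}(|X_I|^2+|I|+k)^{1/2}.\tag{4.5}$$

Let $A$ be admissible, and let $B$ be a block with at most $10k$ disjoint drops. Apply Lemma 4.1(c), noting that $y\le y'$ and $J\le J'\le J+1$. All but two runs of $B\setminus A$ are drops of $y$, and the other two have $y(I)\le J+1$. Thus there are at most $10k+2$ runs, and

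$$|X_{B\setminus A}|^2\le2|B|+2(J+1)\le C|B|.$$

By (4.5) and the Cauchy–Schwarz inequality, outside one event of negligible probability,

$$|U(B_r\setminus A)|\le Ck^2|B_r|^{1/2}\qquad\text{for all }r\text{ and all admissible }A.\tag{4.6}$$

Take $R_r=U(B_r\setminus A_J)$, and define $R_r'$ from $h_i^{\rm loc}$. Both sums involve only coordinates with $X_i^2\le2n+2$, so their second moments are at most $Cn^C$. By the Cauchy–Schwarz inequality, (4.6) and Lemma 4.3(c), the hypotheses of Lemma 4.4 hold with $\Lambda=Ck^2$. This proves the assertion for $A=A_J$.

The criteria $\Gamma_{J'}(\cdot\,;y')$ and $\Gamma_J(\cdot\,;y)$ differ by at most $3n^{-2}$. By Lemma 4.1(b), an admissible set can differ from $A_J$ only at indices with $|y_i-h_i(y)|\le6n^{-2}$. A given index has this property with probability at most $C/n$, because $X_i$ has a bounded density and is independent of $h_i(y)$.

Let $N_r$ indicate that $B_r$ contains such an index. Then $\sum|B_r|^{1/2}EN_r\le Cn^{1/2}$. Apply Lemma 4.4 to $|B_r|^{1/2}N_r$, with $\Lambda=1$ and the local version defined from $h_i^{\rm loc}$. Outside an event of negligible probability, $\sum|B_r|^{1/2}N_r\le C(nk)^{1/2}$. By (4.6),

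$$|U(A^c)-U(A_J^c)|\le Ck^2\sum_r|B_r|^{1/2}N_r\le Ck^{5/2}n^{1/2}.\qquad∎$$

PROOF OF THEOREM 2.1. For the scores $X_i^2-2\hat\sigma^2$, we have $g_m=\Phi_{m+1}-\Phi_m$. Since $|X|^2-2n\hat\sigma^2\le\Phi_m\le\Phi_{m+1}\le|X|^2$, it follows that $0\le J_m\le2n$.

If $\hat\sigma^2\in[\sigma^2/2,2\sigma^2]$, then $v\in[\sigma^2/2,4\sigma^2]$. The pair $(v,J_m)$ therefore lies in a nonrandom set of at most $Cn^7$ pairs $(v,J)$. Apply Lemmas 4.2, 4.5 and 4.6 to each pair, with data $X/v^{1/2}$. The noise level of these data lies in $[1/2,2]$. The union of the exceptional events has negligible probability.

By Lemma 4.1(a), $\hat A_m$ maximizes $\Gamma_{g_m/v}(\cdot\,;y')$, where $y_i'=X_i^2/v-2\hat\sigma^2/v$. The rounding rules make $\hat A_m$ admissible for the pair $(v,J_m)$. Write $T=T_{J_m}(X/v^{1/2})$. Returning to the original units, we obtain for all $m$

$$|U(\hat A_m^c)+\sigma^2T|\le C\sigma^2k^3n^{1/2}.\tag{4.7}$$

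By (2.1) and (2.6),

$$n(L_m-\tilde L_m)=(|e|^2-n\sigma^2)-2\{U(\hat A_m^c)+\sigma^2T\}+(\sigma^2-\hat\sigma^2)(2|\hat A_m|-n+2T).$$

Outside an event of negligible probability, the first term is at most $C\sigma^2\{(nk)^{1/2}+k\}$ in absolute value. Comparing $\hat A_m$ with the candidate $[n]$ shows that $|X_{\hat A_m^c}|^2\le2n\hat\sigma^2$. Hence

$$|U(\hat A_m^c)|\le|X_{\hat A_m^c}|\,|e|+n\sigma^2\le C\sigma^2(n+k).$$

By (4.7), $|T|\le C(n+k^3n^{1/2})$. Since $|\hat\sigma^2-\sigma^2|\le\sigma^2$, these bounds give (2.7). ∎

PROOF OF PROPOSITION 2.1. Take $\sigma=1$, and let $\varphi$ be the standard normal density. Almost surely, $i\in\hat A_m$ exactly when $|X_i|>\theta_i$, where $\theta_i\ge0$ is a function of the other coordinates. Put $q(\theta)=\theta\{\varphi(\theta-1)+\varphi(\theta+1)\}$. By (2.1) and (2.2), $nE(L_m-\hat L_m)=2\sum Eq(\theta_i)$. Direct integration gives

$$E[(X_i^2-2)1\{|X_i|>\theta\}]=q(\theta)+\varphi(\theta-1)-\varphi(\theta+1)\le2q(\theta),$$

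the inequality being equivalent to $\tanh\theta\le\theta$. Thus $nE(L_m-\hat L_m)\ge Ey(\hat A_m)$, where $y_i=X_i^2-2$.

Take $m$ disjoint intervals of length $\ell=\lfloor n/m\rfloor$. The union of those with positive score is a candidate. The $y_i$ are iid with mean zero and finite fourth moment, so

$$Ey(\hat A_m)\ge mE(y_1+\dots+y_\ell)_+\ge c(nm)^{1/2}.\qquad∎$$

PROOF OF THEOREM 3.1. Under Assumption B, the right side of (2.7) is $o_P(\sigma^2\delta_n)$ and $\hat\sigma^2/\sigma^2\to1$ in probability, both uniformly. This gives (3.1). The remaining claims follow from $GL(C_{n,m})=L_m^{1/2}+n^{-1/2}\hat d_m$. ∎

PROOF OF THEOREM 3.2. We construct two priors under which the laws of $X$ are close but the posterior means of the loss are far apart.

*The priors.* Let $\ell=\lfloor n/(2m)\rfloor$ and $\beta=\ell^{1/2}/2$. Call the indices $j\ell$, $1\le j\le2m$, spikes. Put $\xi_{j\ell}=\beta+\zeta_j$ with iid $\zeta_j$, and put $\xi_i=0$ elsewhere.

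Under $P_0$, the $\zeta_j$ are standard normal. Under $P_1$, their density is $\varphi(1+f)$, where

$$f(\zeta)=\epsilon\sum_{l=1}^\nu\{e^{l^2}\cos(2l\zeta)-e^{-l^2}\},\qquad\nu=\lfloor(\log m)^{1/2}/2\rfloor,\qquad\epsilon=\gamma(m\nu)^{-1/2}.$$

Here $\gamma>0$ is a small constant. We have $\int f\varphi=0$ and $\sup|f|\le2\epsilon\nu m^{1/4}\to0$, so this is a density for large $n$. Under either prior, $|\xi|^2\le n$ with probability tending to one.

Let $x_j=X_{j\ell}-\beta$. Under $P_0$ it has the $N(0,2)$ density $\varphi_2$, and $\zeta_j$ given $x_j$ is $N(x_j/2,1/2)$. Hence its density under $P_1$ is $\varphi_2(1+\bar f)$, where

$$\bar f(x)=\epsilon\sum_{l=1}^\nu\{\cos(lx)-e^{-l^2}\},\qquad\sup|\bar f^{(d)}|\le2\epsilon\nu^{d+1}\quad(d=0,1,2).$$

From $E_0\cos(lx_1)=e^{-l^2}$ we get $E_0\bar f^2(x_1)\le\epsilon^2\nu=\gamma^2/m$. The chi-squared divergence between the two laws of $X$ is therefore at most $e^{2\gamma^2}-1$. Fix $\gamma$ so that their total variation distance is at most $\alpha/4$.

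*The selected set.* Let $y_i=X_i^2-2$. With $P_0$-probability tending to one, the following two statements hold.

- All $|x_j|\le C(\log n)^{1/2}$, so every spike has score $(1+o(1))\ell/4$.
- Every spike-free interval $I$ has $y(I)\le C\log n-3|I|/4$.

The second follows from Chernoff's bound and a union bound, because $y_i+3/4$ has negative mean away from the spikes.

On this event, an interval containing two or more spikes has negative score. So each run of $\hat A_m$ contains at most one spike, and at least $m$ spikes are unselected. The score cannot be raised by adding an unselected spike, or by substituting one for a run. It follows that $\hat A_m$ has exactly $m$ runs, each with one spike. It also follows that an unselected spike exceeds a selected one in score by at most $2C\log n$. In terms of the $x_j$, this margin is at most $C\beta^{-1}\log n$.

The two middle order statistics of the $x_j$ are $O_P(m^{-1/2})$. Put $d_n=m^{-1/3}+C\beta^{-1}\log n$. With probability tending to one, every spike with $|x_j|>d_n$ is unselected exactly when $x_j<0$. The number of spikes with $|x_j|\le d_n$ is $O_P(md_n)$. The assumptions on $m$ imply $\nu d_n\to0$.

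*The posterior loss.* Let $M_b=E_b(nL_m\mid X)$ for $b=0,1$. Away from the spikes, the loss is a function of $X$. A spike contributes $e_{j\ell}^2$ if selected and $(\beta+x_j-e_{j\ell})^2$ otherwise.

Given $X$, these contributions are independent. Their variances are at most $C(\beta^2+x_j^2)$ under $P_0$. The same holds under $P_1$, because the ratio of the posterior densities of $\zeta_j$ is bounded. Therefore

$$nL_m-M_b=O_P(n^{1/2})\qquad\text{under }P_b.\tag{4.8}$$

If $x_j$ has density $p$, Tweedie's formulas (cf. Efron (2011)) give $E(e_{j\ell}\mid x_j)=-p'/p$ and $E(e_{j\ell}^2\mid x_j)=1+p''/p$. In passing from $P_0$ to $P_1$, these change by $-\bar f'/(1+\bar f)$ and $(\bar f''-x\bar f')/(1+\bar f)$. Thus, under $P_0$,

$$M_1-M_0=2\beta\sum_{j:\,j\ell\notin\hat A_m}\frac{\bar f'(x_j)}{1+\bar f(x_j)}+O_P(m\epsilon\nu^3).$$

The remainder is $o_P(n^{1/2})$. Replacing the denominators by one costs $O(\beta m\epsilon^2\nu^3)=o(n^{1/2})$. Replacing the range of summation by $\{j:x_j<0\}$ costs $O_P(\beta\epsilon\nu^2md_n)=o_P((n\nu)^{1/2})$.

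What remains is $2\beta\sum_j\bar f'(x_j)1\{x_j<0\}$. Its standard deviation is $O(\beta m^{1/2}\epsilon\nu^2)=o(n^{1/2})$. Integrating by parts, its mean is

$$4\beta m\Big\{\bar f(0)\varphi_2(0)+\tfrac12E_0[x_1\bar f(x_1)1\{x_1<0\}]\Big\}=4\beta m\epsilon\nu\{\varphi_2(0)+o(1)\},$$

because the second term in braces is $O(\epsilon\nu^{1/2})$. Hence

$$P_0\{M_1-M_0\ge c\gamma(n\nu)^{1/2}\}\to1.\tag{4.9}$$

*Conclusion.* The coverage assumption and (4.8) give $P_1(\hat d^2\ge M_1-\nu^{1/4}n^{1/2})\ge\alpha-o(1)$. This event depends only on $X$ and the randomization, so its $P_0$-probability is at least $3\alpha/4-o(1)$. By (4.8) and (4.9),

$$P_0\{\hat d^2-nL_m\ge\tfrac12c\gamma(n\nu)^{1/2}\}\ge3\alpha/4-o(1).$$

Since $\nu^{1/2}$ has order $(\log m)^{1/4}$ and $P_0(|\xi|^2\le n)\to1$, the first assertion follows.

For the second, let $c$ be the constant for $\alpha=3/4$, and take $c'=c/3$. Suppose that a statistic $\check L$ had the stated accuracy for infinitely many $n$. Along those $n$, the radius given by $\hat d^2=n[\check L+c'n^{-1/2}(\log m)^{1/4}]_+$ would have coverage at least $3/4$. The probability in the first assertion would be at most $1/4$, which is less than $3/8$. This is a contradiction. ∎
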